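# A Short Proof of the Identification Guarantee for Sensor Allocation with Limited Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Cansever and Li showed that least squares recovers the Markov parameters of a stable linear system from trajectories that each reveal only a few state coordinates. Their sensor allocation guarantees rest on this theorem. We prove it in three short steps, without chaining, martingales, or perturbation of inverse covariance matrices. The main observation is that the error caused by old inputs is already small enough in Frobenius norm, while the remaining error is Gaussian given the inputs. The proof also gives more: it removes the dependence on the largest coverage count from the error bound, and a factor of the state dimension from the required trajectory length.

## I. Introduction

When a large system has few sensors, one can move the sensors between experiments, fit a model to the pooled data, and use the model to decide where they should stay. Zhang, Cansever and Li [1] gave finite-sample guarantees for this two-stage procedure. Their main theorem [1, Theorem 1] bounds the error in the estimated Markov parameters. The rest of their analysis is deterministic.

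Two features make this theorem difficult. First, each row of the estimate is fitted on its own set of trajectories, so each has its own Gram matrix. Second, the regression residual contains old inputs, so it is not independent of the regressors. The proof in [1] handles the first by showing that every inverse Gram matrix is close to a multiple of the identity, using a generic chaining theorem for random circulant matrices [2]. It handles the second with self-normalized martingale bounds [3] along a time-reversed filtration. Six auxiliary lemmas are involved.

We split the residual into noise and old inputs, and use a different norm for each part. *In step one*, we bound the Gram matrices from below, which is all we need to know about them. *In step two*, we condition on the inputs, so that the noise part of the error becomes a Gaussian matrix. *In step three*, we bound the old-input part entry by entry. The deepest external result used is the Golden–Thompson inequality.

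We also include short proofs of the deterministic statements that lead from this theorem to a sensor allocation.

*Notations:* We write $[a]=\{1,\dots,a\}$, and $e_i$ for a standard basis vector. Row $i$ of a matrix or vector $M$ is $[M]_i$, and $[M]_{\mathcal I}$ consists of the rows indexed by $\mathcal I$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The least nonzero singular value is $\sigma_{\min}$.

### A. Related Work

**Estimation of Markov parameters.** The estimator and its row-wise normal equations come from [1], which has the only earlier proof of the theorem that we know. For a fixed observation matrix, Oymak and Ozay [4] separate measurement noise, process noise and truncation, and also rely on [2]. Our split is a variant of theirs. Gaussian and sub-Gaussian quadratic forms are a standard tool in this area; see, for example, [5].

**Gram matrices of shifted inputs.** For scalar inputs and $d$ lags, Djehiche, Mazhar and Rojas [6] obtain two-sided concentration from order $d\log d$ samples by chaining. Rui and Dahleh [7] give an elementary lower bound by splitting into Page matrices. With $m$ inputs it needs order $md^2$ samples, which the hypothesis of [1] does not supply for large $d$.

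**Borrowed techniques.** Step one applies the Ahlswede–Winter method [8] to blocks of data, with the usual second-moment bound for lower tails of nonnegative variables [9]. Step three uses a Stechkin-type inequality from sparse approximation [10, Section 2.1]. Nets and the convolution bound (F1) below are also used in [1]. The analysis of the greedy allocation is the classical covering argument [11].

## II. Preliminaries & Problem Setup

### A. System & Measurement Model

For each trajectory $k\in[K]$, let $x_{k,0}=0$ and

$$x_{k,t+1}=Ax_{k,t}+Bu_{k,t}+w_{k,t},\qquad y_{k,t}=C_k(x_{k,t}+\eta_{k,t}).$$

The vectors $u_{k,t}\sim\mathcal N(0,\sigma_u^2I_m)$, $w_{k,t}\sim\mathcal N(0,\sigma_w^2I_r)$ and $\eta_{k,t}\sim\mathcal N(0,\sigma_\eta^2I_r)$ are all independent, and $\sigma_u>0$. Each $C_k$ is a fixed *measurement matrix*, meaning that its rows are distinct vectors $e_i^\top$.

Let $\mathcal K_i$ be the set of trajectories that measure coordinate $i$. Put $s_i=|\mathcal K_i|$ and $\mathcal I=\{i:s_i>0\}$. Let $s_{\min}$ and $s_{\max}$ be the extreme values of $s_i$ on $\mathcal I$.

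**Assumption 1.** For some $\psi_A\ge1$ and $\rho_A\in(0,1)$, we have $\|A^t\|\le\psi_A\rho_A^{t-1}$ for all $t\ge0$.

With $\psi_B=\max\{\|B\|,1\}$, define

$$a_\tau=\psi_A\psi_B\rho_A^{\tau-1},\qquad \gamma=\sum_{\tau\ge0}a_\tau=\frac{\psi_A\psi_B}{\rho_A(1-\rho_A)}\ge1,\qquad n=s_{\min}T,$$

where $T$ is the trajectory length. Both $\|A^\tau\|$ and $\|A^\tau B\|$ are at most $a_\tau$.

### B. The Identification Problem

Fix an integer $d\ge r$ and put $p=m(d+1)\le2md$. The Markov parameters and the regressors are

$$G=\begin{bmatrix}B&AB&\cdots&A^dB\end{bmatrix},\qquad U_{k,t}=\begin{bmatrix}u_{k,t}^\top&\cdots&u_{k,t-d}^\top\end{bmatrix}^\top\in\mathbb R^p.$$

The estimator of [1] is

$$\widehat G\in\arg\min_{G'}\sum_{k\in[K]}\sum_{t=d}^T\|y_{k,t+1}-C_kG'U_{k,t}\|^2 .$$

Let $\delta\in(0,1)$, and let $c$ be the absolute constant of [2, Theorem 4.1 with $L=1$]. Theorem 1 of [1] assumes Assumption 1 and

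$$T\ge2d+64c\,rmd\left(\log^4(2mdT)+\log\frac{60K}{\delta}\right).\tag{1}$$

It concludes that, with probability at least $1-\delta$,

$$\|[\widehat G-G]_{\mathcal I}\|\le\kappa_1\sqrt{\frac{s_{\max}}{s_{\min}}\cdot\frac{md}{s_{\min}T}},\qquad \kappa_1=24\gamma\sqrt{6\,\frac{\sigma_u^2+\sigma_w^2+\sigma_\eta^2}{\sigma_u^2}\log\frac{120}{\delta}}.\tag{2}$$

## III. Stage One: System Identification

### A. Rationale of the Proof

Unrolling the dynamics gives $y_{k,t+1}=C_k(GU_{k,t}+z_{k,t}+b_{k,t})$, where

$$z_{k,t}=\eta_{k,t+1}+\sum_{\tau=0}^tA^\tau w_{k,t-\tau},\qquad b_{k,t}=\sum_{\tau=d+1}^tA^\tau Bu_{k,t-\tau}.$$

The least-squares objective separates over the rows of $G'$. Row $i\in\mathcal I$ has Gram matrix $\widehat\Sigma_i=\sum_{k\in\mathcal K_i}\sum_{t=d}^TU_{k,t}U_{k,t}^\top$. When these matrices are invertible, the normal equations give

$$[\widehat G-G]_{\mathcal I}=E^z+E^b,\qquad [E^z]_i=\sum_{k\in\mathcal K_i}\sum_{t=d}^T[z_{k,t}]_i\,U_{k,t}^\top\widehat\Sigma_i^{-1},\tag{3}$$

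and $E^b$ is defined in the same way with $b$ in place of $z$.

Given the inputs, $E^z$ is Gaussian, so it does not matter that the $\widehat\Sigma_i$ differ. Nor does it matter for $E^b$ if we use the Frobenius norm, which treats the rows separately. That choice costs a factor $\sqrt r$. However, since $a_\tau$ is decreasing,

$$\sum_{\tau>d}a_\tau^2\le\Big(\frac1{d+1}\sum_{\tau=0}^{d}a_\tau\Big)\Big(\sum_{\tau>d}a_\tau\Big)\le\frac{\gamma^2}{4(d+1)}.\tag{4}$$

The old inputs therefore carry a factor $1/\sqrt d$, however close $\rho_A$ is to one. As $d\ge r$, this pays for the Frobenius norm.

### B. Theoretical Guarantee

**Theorem 1 (Markov Parameters).** *Let Assumption 1 hold, let $C_1,\dots,C_K$ be any measurement matrices, and let $\delta\in(0,1)$. Suppose that $d\ge r$ and*

$$T\ge2d,\qquad s_{\min}T\ge64\,md\log\frac{120\,rmd}{\delta}.\tag{5}$$

*Then, with probability at least $1-\delta$,*

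$$\|[\widehat G-G]_{\mathcal I}\|\le\kappa\sqrt{\frac{md}{s_{\min}T}},\qquad \kappa=16\gamma\sqrt{3\,\frac{\sigma_u^2+\sigma_w^2+\sigma_\eta^2}{\sigma_u^2}\log\frac{60}{\delta}}.\tag{6}$$

This contains [1, Theorem 1], including its constants. The bound (6) implies (2), because $\kappa\le\kappa_1$ and $s_{\max}\ge s_{\min}$. The hypothesis (1) implies (5), because $T\ge2d$ gives $\log^4(2mdT)\ge\log(2rmd)$, and because $c\ge1$. (Appendix II checks that every admissible $c$ is at least $4$.)

To recover the system matrices, let $G^-$ and $G^+$ be the first and last $md$ columns of $G$, and define $\widehat G^\pm$ likewise. Following [1], set $\widehat A=\widehat G^+(\widehat G^-)^\dagger$, and let $\widehat B$ be the first $m$ columns of $\widehat G$. The next statement is [1, Lemma 1] with $4$ in place of $6$.

**Lemma 1 (System Matrices).** *If $(A,B)$ is controllable and $\varepsilon:=\|\widehat G-G\|\le\sigma_{\min}(G^-)/2$, then*

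$$\|\widehat A-A\|\le\frac{4\|G\|}{\sigma_{\min}^2(G^-)}\,\varepsilon,\qquad\|\widehat B-B\|\le\varepsilon.$$

## IV. Stage Two: Sensor Allocation

Let $O(C)$ be the matrix with block rows $C,CA,\dots,CA^{r-1}$, and form $\widehat O(C)$ from $\widehat A$ in the same way. The algorithm of [1] estimates the rank of $O(C)$ by the number $\widehat r(C)$ of singular values of $\widehat O(C)$ above $n^{-1/4}$. Starting with no sensors, it repeatedly adds the sensor that increases $\widehat r$ the most, until $\widehat r=r$.

Let $\sigma_O$ be the minimum of $\sigma_{\min}(O(C))$ over nonzero measurement matrices. Let $n^*$ be the size of a smallest observable allocation, and put $\gamma_A=\gamma/\psi_B$.

**Theorem 2.** *Let Assumption 1 hold. Suppose that $\|\widehat A-A\|\le\beta/\sqrt n$ and $n>\max\{16\sigma_O^{-4},\,10\gamma_A^8\beta^4\}$. Then $\widehat r(C)=\operatorname{rank}O(C)$ for every measurement matrix $C$, and the algorithm returns an observable allocation with $\widehat n\le(1+\log r)\,n^*$ sensors.*

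Taking $\beta=\kappa_2\sqrt{s_{\max}md/s_{\min}}$, with $\kappa_2$ as in [1], gives [1, Theorem 2]. For a controllable system with $\mathcal I=[r]$ and $n$ large enough, Theorem 1 and Lemma 1 supply $\beta=4\kappa\sqrt{md}\,\|G\|/\sigma_{\min}^2(G^-)$, which does not involve $s_{\max}$.

## V. Proofs for Theorems 1, 2, and Lemma 1

We use four textbook facts. Appendix I gives a proof or reference for each.

- **(F1)** A convolution $(v_t)_t\mapsto(\sum_{\tau=0}^tM_\tau v_{t-\tau})_t$ has operator norm at most $\sum_\tau\|M_\tau\|$.
- **(F2)** (Golden–Thompson) For symmetric $X$ and $Y$, $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$.
- **(F3)** Let $E$ be a random $p_1\times p_2$ matrix such that $v^\top Eh$ is centered Gaussian with variance at most $\nu^2$ for all unit vectors $v,h$. Then $\mathbb P(\|E\|>2\nu\xi)\le9^{p_1+p_2}e^{-\xi^2/2}$ for $\xi>0$.
- **(F4)** Let $g$ be a standard Gaussian vector and $M$ a symmetric matrix with zero trace. If $|\lambda|\,\|M\|\le1/4$, then $\mathbb Ee^{\lambda g^\top Mg}\le e^{2\lambda^2\|M\|_F^2}$.

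### A. Proof of Theorem 1

We bound the Gram matrices from below (*Step 1*), and then bound $E^z$ (*Step 2*) and $E^b$ (*Step 3*). Dividing all signals by $\sigma_u$ changes neither $\widehat G$ nor $\kappa$, so assume $\sigma_u=1$. Put $\sigma^2=\sigma_w^2+\sigma_\eta^2$ and $\ell=\log(60/\delta)$. By (5),

$$n\ge64\,md\,\big(\ell+\log(rp)\big).\tag{7}$$

*Step 1.* We show that the event

$$\mathcal E=\Big\{\widehat\Sigma_i\succeq\frac{s_iT}{16}I\ \text{ for all }i\in\mathcal I\Big\}$$

fails with probability at most $e^{-\ell}$.

In each trajectory, take $\lfloor T/(2d)\rfloor\ge T/(4d)$ disjoint windows of $2d$ consecutive inputs. A window contains $d$ complete regressors $U_t$. Let $Y=\sum_tU_tU_t^\top$ be their Gram matrix. Different windows give independent matrices $Y$, each with mean $dI$.

For two regressors in a window, put $R=\mathbb E\,U_tU_{t'}^\top$. The Gaussian fourth-moment formula (Isserlis) gives

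$$\mathbb E\,[U_tU_t^\top U_{t'}U_{t'}^\top]=I+R^2+(\operatorname{tr}R)\,R.$$

If $t=t'$, then $R=I$. Otherwise $R$ is a block shift, with $\|R\|\le1$ and $\operatorname{tr}R=0$. Summing over the $d^2$ pairs yields $\|\mathbb EY^2\|\le2d^2+dp\le4md^2$.

Take $\theta=1/(4md)$. Since $Y\succeq0$ and $e^{-\xi}\le1-\xi+\xi^2/2$ for $\xi\ge0$,

$$\mathbb Ee^{-\theta Y}\preceq(1-\theta d+2\theta^2md^2)I=(1-\theta d/2)I\preceq e^{-\theta d/2}I.$$

By (F2), adding $Y$ to an independent matrix $S\succeq0$ therefore multiplies $\mathbb E\operatorname{tr}e^{-\theta S}$ by at most $e^{-\theta d/2}$.

Let $S_i\preceq\widehat\Sigma_i$ be the sum of the matrices $Y$ over all windows of the trajectories in $\mathcal K_i$. There are at least $s_iT/(4d)$ of them, so $\mathbb E\operatorname{tr}e^{-\theta S_i}\le pe^{-\theta s_iT/8}$. Markov's inequality and (7) give

$$\mathbb P\Big(\lambda_{\min}(S_i)<\frac{s_iT}{16}\Big)\le pe^{-\theta s_iT/16}\le pe^{-n/(64md)}\le\frac{e^{-\ell}}r.$$

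A union bound over $i\in\mathcal I$ completes the step.

*Step 2.* Condition on inputs for which $\mathcal E$ holds. The vector of all $[z_{k,t}]_i$ is centered Gaussian and independent of the inputs. By (F1), its covariance is at most $(\sigma_\eta^2+\gamma^2\sigma_w^2)I\preceq\gamma^2\sigma^2I$.

For unit vectors $v$ and $h$, equation (3) expresses $v^\top E^zh$ as a linear form in this vector. Its squared coefficients sum to

$$\sum_{i\in\mathcal I}v_i^2\sum_{k\in\mathcal K_i}\sum_{t=d}^T\big(U_{k,t}^\top\widehat\Sigma_i^{-1}h\big)^2=\sum_{i\in\mathcal I}v_i^2\,h^\top\widehat\Sigma_i^{-1}h\le\frac{16}n.$$

Apply (F3) with $\nu=4\gamma\sigma/\sqrt n$ and $\xi=2\sqrt{md\ell}$. As $r+p\le3md$, we obtain

$$\|E^z\|\le16\gamma\sigma\sqrt{md\ell/n},\tag{8}$$

except with conditional probability at most $(9^3e^{-2\ell})^{md}\le\delta/4$.

*Step 3.* Let $D$ be the $|\mathcal I|\times p$ matrix with rows

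$$[D]_i=\frac1{s_iT}\sum_{k\in\mathcal K_i}\sum_{t=d}^T[b_{k,t}]_i\,U_{k,t}^\top .$$

On $\mathcal E$ we have $\|[E^b]_i\|\le16\|[D]_i\|$ for every $i$, and hence $\|E^b\|\le16\|D\|_F$. We bound $\|D\|_F$ without conditioning.

Stack all inputs into a standard Gaussian vector $g$. The $(i,j)$ entry of $D$ is $D_{ij}=\langle Pg,Qg\rangle/(s_iT)$, where $Pg$ lists the values $[b_{k,t}]_i$ and $Qg$ lists the values $[U_{k,t}]_j$, for $k\in\mathcal K_i$ and $d\le t\le T$. We note three properties:

- $Q$ selects distinct coordinates of $g$, so $\|Q\|=1$.
- $\|P\|\le\gamma$ by (F1). Also, $P$ has at most $s_iT$ rows, each of squared norm at most $\gamma^2/(4(d+1))$ by (4).
- $\mathbb ED_{ij}=0$, because $b_{k,t}$ and $U_{k,t}$ involve disjoint sets of inputs.

Thus $D_{ij}=g^\top Mg$, where the symmetric part $M$ of $P^\top Q/(s_iT)$ satisfies

$$\operatorname{tr}M=0,\qquad\|M\|\le\frac\gamma n,\qquad\|M\|_F^2\le\frac{\gamma^2}{4(d+1)n}.$$

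Take $\lambda=\sqrt{2(d+1)n\ell}/\gamma$. By (7), $\lambda\|M\|\le\sqrt{2(d+1)\ell/n}\le1/4$. So (F4), applied to $\pm\lambda$, gives $\mathbb E\cosh(\lambda D_{ij})\le e^\ell$.

The function $\xi\mapsto\cosh(\lambda\sqrt\xi)$ is convex on $[0,\infty)$, since its power series has nonnegative coefficients. Averaging over the entries of $D$ gives

$$\mathbb E\cosh\Big(\frac{\lambda\|D\|_F}{\sqrt{|\mathcal I|p}}\Big)\le\frac1{|\mathcal I|p}\sum_{i,j}\mathbb E\cosh(\lambda D_{ij})\le e^\ell .$$

By Markov's inequality, except with probability at most $e^\ell/\cosh(2\ell)\le2e^{-\ell}$,

$$\|D\|_F\le\frac{2\ell\sqrt{rp}}\lambda=\gamma\sqrt{2mr\ell/n}\le\gamma\sqrt{2md\ell/n}.\tag{9}$$

The three failure probabilities sum to at most $3e^{-\ell}+\delta/4<\delta$. When $\mathcal E$, (8) and (9) all hold, equation (3) gives

$$\|[\widehat G-G]_{\mathcal I}\|\le16\gamma\,(\sigma+\sqrt2)\sqrt{md\ell/n}.$$

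By Cauchy–Schwarz, $\sigma+\sqrt2\le\sqrt{3(1+\sigma^2)}$. This proves (6). $\square$

### B. Proof of Lemma 1

Put $\mu=\sigma_{\min}(G^-)$. Controllability and $d\ge r$ give $G^-$ full row rank. By Weyl's inequality, $\widehat G^-$ also has full row rank, and $\|(\widehat G^-)^\dagger\|\le2/\mu$. Since $G^+=AG^-$,

$$\widehat A-A=\big[(\widehat G^+-G^+)-A(\widehat G^--G^-)\big](\widehat G^-)^\dagger .$$

Hence $\|\widehat A-A\|\le2(1+\|A\|)\varepsilon/\mu$. Both $1$ and $\|A\|=\|G^+(G^-)^\dagger\|$ are at most $\|G\|/\mu$, which proves the first bound. The second holds because deleting columns cannot increase the norm. $\square$

### C. Proof of Theorem 2

*Step 1: the ranks are correct.* Put $\zeta=n^{-1/4}\le1$, $\varepsilon=\|\widehat A-A\|$ and $\Gamma=\sum_{t=0}^{r-1}\|\widehat A^t-A^t\|$. The hypotheses give $\sigma_O>2\zeta$ and $\varepsilon\gamma_A^2<10^{-1/4}\zeta<3\zeta/4$. As $\gamma_A\ge4$, they also give $\varepsilon\gamma_A\le1/4$.

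Take norms in the identity $\widehat A^t-A^t=\sum_{j=0}^{t-1}\widehat A^j(\widehat A-A)A^{t-1-j}$ and sum over $t<r$. Since $\sum_t\|A^t\|\le\gamma_A$, we get $\Gamma\le(\gamma_A+\Gamma)\,\varepsilon\gamma_A$. Therefore

$$\|\widehat O(C)-O(C)\|\le\Gamma\le\tfrac43\varepsilon\gamma_A^2<\zeta .$$

Every singular value of $O(C)$ is zero or exceeds $2\zeta$. By Weyl's inequality, exactly $\operatorname{rank}O(C)$ singular values of $\widehat O(C)$ exceed $\zeta$.

*Step 2: few sensors are used.* The row space of $O(C)$ is the sum of the row spaces of $O(e_i^\top)$ over the chosen sensors. Suppose it has codimension $q$. The $n^*$ subspaces of an optimal allocation span $\mathbb R^r$, so one of them adds at least $q/n^*$ dimensions. After $j$ greedy steps, the codimension is therefore at most $re^{-j/n^*}$, and the algorithm stops at an observable allocation. The codimension is at least one after $\widehat n-1$ steps, so $\widehat n\le1+n^*\log r\le(1+\log r)\,n^*$. $\square$

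## VI. Extension to Inaccessible State Coordinates

Theorem 1 allows any measured set, so it applies when sensors are confined to $\mathcal J\subset[r]$ and $\mathcal I=\mathcal J$. The allocation guarantee [1, Theorem 3] then follows as in [1]. We recall the argument.

Assume that $(A,B)$ is controllable, that measuring all of $\mathcal J$ gives observability, and that $d\ge2r-1$. For $C$ supported on $\mathcal J$, the Hankel matrix $H(C)=O(C)\begin{bmatrix}B&\cdots&A^rB\end{bmatrix}$ has the same rank as $O(C)$. Each of its $r$ block rows is a submatrix of $[G]_{\mathcal J}$. Form $\widehat H(C)$ from the corresponding entries of $\widehat G$, and let $\sigma_H$ be the minimum of $\sigma_{\min}(H(C))$ over such nonzero $C$.

Suppose that $\|[\widehat G-G]_{\mathcal J}\|\le\beta/\sqrt n$ and $n>\max\{16\sigma_H^{-4},\,r^2\beta^4\}$. Then

$$\|\widehat H(C)-H(C)\|\le\beta\sqrt{r/n}<n^{-1/4}<\sigma_H/2 .$$

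Thresholding at $n^{-1/4}$ again finds every rank. Step 2 of Section V-C then gives the factor $1+\log r$ relative to the best allocation inside $\mathcal J$.

## VII. Conclusions

The identification theorem of [1] follows from a one-sided Gram matrix bound, a conditional variance computation, and an entrywise estimate of the truncation error. This argument needs only order $md\log(md/\delta)$ samples per measured coordinate, and they may be spread over trajectories as short as $2d$. The resulting error bound does not deteriorate when some coordinates are measured more often than others.

## Appendix I. General Facts

**(F1).** The map is a sum over $\tau$ of a shift, which has norm at most one, followed by blockwise multiplication by $M_\tau$.

**(F2).** See [12, Section IX.3].

**(F3).** The two unit spheres have $1/4$-nets of sizes at most $9^{p_1}$ and $9^{p_2}$, and $\|E\|$ is at most twice the maximum of $v^\top Eh$ over these nets [13, Chapter 4]. Apply the Gaussian tail bound to each pair and sum.

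**(F4).** For a standard normal $g_1$ and $|\xi|\le1/4$,

$$\log\mathbb Ee^{\xi(g_1^2-1)}=-\xi-\tfrac12\log(1-2\xi)\le\frac{\xi^2}{1-2|\xi|}\le2\xi^2 .$$

If $M$ has zero trace and eigenvalues $\mu_j$, then $g^\top Mg$ has the law of $\sum_j\mu_j(g_j^2-1)$. Sum the bound over $\xi=\lambda\mu_j$.

## Appendix II. The Constant in (1)

This appendix serves only to compare hypotheses. The proof of Theorem 1 does not use it.

Fix $\epsilon\in(0,1)$. Applied to one column of an $N\times N$ Gaussian circulant matrix, [2, Theorem 4.1] asserts that

$$\mathbb P\big(|\chi_N^2/N-1|>\epsilon\big)\le e^{-N\epsilon^2/c}$$

for all large $N$. By Cramér's theorem, the upper tail alone equals $e^{-N(J+o(1))}$, where $J=\frac12(\epsilon-\log(1+\epsilon))\le\epsilon^2/4$. Hence every admissible constant satisfies $c\ge4$.
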